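\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{On the Selection of Features in Diffusion Models:\\ A Sharp Rule for Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

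\begin{document}
\maketitle

\begin{abstract}
Denoising is often thought to make a network learn all features of the data, including rare and weak ones. We determine which features are learned by a network made of a linear embedding of fixed width, a smooth trunk of any depth and a linear readout. All layers are trained from random initialization in large dimension $d$, and the features are independent but need not be Gaussian. The answer is the same for all such networks under a width and rank condition. Noisy gradient flow learns a feature if and only if linear regression explains more of the prediction target along that feature than along a background direction. Above this threshold, learning takes time $O(\log^2 d)$. Below it, no learning occurs for time $e^{\Omega(d)}$, even when the best network uses the feature. For low-dimensional data, noise prediction therefore learns no feature, data prediction learns every feature, and velocity prediction and flow matching have explicit variance thresholds. We also prove versions for plain gradient descent, including one for networks that mix patches and share weights across noise levels.
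\end{abstract}

\section{Introduction}

Diffusion models \citep{ho} are trained to denoise, yet their hidden layers are also useful for recognition \citep{xiang}. \citet{han} proposed an explanation based on feature learning. For a two-layer quadratic network trained with the DDPM loss, they identified a stationary point that aligns with both signal and noise patches, while a classifier aligns with only one kind. They attributed this balance to the denoising objective. They also hypothesized that, for the same reason, diffusion models learn features that are infrequent or have small norm. This raises the question of
\begin{center}
\emph{which features a diffusion model learns, and whether this is decided by denoising,\\ by the architecture, or by something else.}
\end{center}

Existing analyses of training treat one shallow architecture at a time, so they cannot separate these causes. Existing results for general architectures bound the best attainable loss and do not describe what training finds. We answer the question for networks of any depth whose embedding is narrow compared with the input.

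\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\sigma_m$ is the $m$-th largest singular value. Positive constants $c,C$ may change from line to line and never depend on $d$ or on training time. A \emph{second-order point} is a critical point with positive semidefinite Hessian.

\subsection{Our main results}

Let the network receive $x=\alpha x_0+\beta\epsilon$ and predict $y=a_1x_0+a_2\epsilon$. For a coordinate of the clean data $x_0$ with variance $\lambda$, define
\begin{equation}\label{eq:gain}
s(\lambda)=\alpha^2\lambda+\beta^2,\qquad \kappa(\lambda)=a_1\alpha\lambda+a_2\beta,\qquad \phi(\lambda)=\kappa(\lambda)^2/s(\lambda).
\end{equation}
The \emph{gain} $\phi(\lambda)$ is the variance of the target that linear regression explains along that coordinate. Our data consist of finitely many features and a Gaussian background of variance $\lambda_0\ge0$.

\begin{theorem}[Informal]
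Train all layers by noisy gradient flow, and consider a feature of variance $\lambda$.
\begin{itemize}
\item If $\phi(\lambda)\le\phi(\lambda_0)$, then for \textbf{every} smooth trunk, the weights on the feature stay $\widetilde O(d^{-1/2})$ for any polynomial time. They need time $e^{\Omega(d)}$ to reach constant order.
\item If $\phi(\lambda)>\phi(\lambda_0)$, then under a width and rank condition and for small training noise, they reach constant order in time $O(\log^2d)$.
\end{itemize}
\end{theorem}

When the data lie in a low-dimensional subspace ($\lambda_0=0$), the rule reads as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Objective & Target $y$ & Feature is learned\\
\midrule
Noise prediction \citep{ho} & $\epsilon$ & never\\
Velocity prediction \citep{salimans} & $\alpha\epsilon-\beta x_0$ & iff $\lambda>2+\alpha^2/\beta^2$\\
Flow matching \citep{lipman} & $\epsilon-x_0$ & iff $\lambda>1+2\beta/\alpha$\\
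Data prediction & $x_0$ & iff $\lambda>0$\\
\bottomrule
\end{tabular}
\end{center}
All four objectives define the same optimal denoiser. Thus, for these networks, denoising alone does not explain feature learning. The hypothesis of \citet{han} is false for the DDPM loss and true for data prediction. The rule is a property of training: it can discard a rare feature that the best network uses (Proposition~\ref{prop:gap}).

\subsection{Related Work}

\textbf{Feature learning in diffusion models.}
\citet{bardone} obtain sample complexities for a single neuron with a skip connection. \citet{wang} compares kernels, single units and a two-stage learner, with a data model of the same form as ours. \citet{wu} follow gradient descent on a softmax network with a skip connection from generalization to memorization. \citet{cui} and \citet{zhang} describe minimizers of two-layer denoisers. These works give finer information about their particular models. Our results cover general trunks and all linear prediction targets at once.

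\textbf{Prediction targets and bottlenecks.}
\citet{lihe} observed that noise and velocity prediction fail with large patches, while data prediction works even through a narrow embedding. \citet{zheng} and \citet{kang} prove loss floors for output and input bottlenecks. \citet{jinwang} analyze the choice of target for one linear layer, and \citet{liang} study how it shapes input filtering and representations in diffusion transformers. A loss floor shows that a narrow network must miss most of the noise. We show that under noise prediction it also misses the features, although it has room for all of them.

\textbf{Analysis of gradient dynamics.}
That a \emph{linear} network keeps the directions of largest gain is classical \citep{baldi}. The new point is that the gain governs the training of nonlinear networks on non-Gaussian data. We use the reduction to overlaps and Gram matrices of \citet{saad}. Entropic barriers for Langevin dynamics appear in \citet{bgj}. We adapt the saddle coupling of \citet{jin} and the zero-column argument of low-rank optimization \citep{journee}. Lemma~\ref{lem:shadow} uses the Lyapunov--Perron method and follows the idea of \citet{alexander} that transverse contraction gives a basin of large measure.

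\section{Problem setting}

\begin{definition}[Data distribution]\label{def:data}
In some orthonormal basis of $\R^d$, the clean data are $x_0=(v_1,v_2,\dots,\xi)$, with finitely many independent blocks.
\begin{itemize}
\item Each \emph{feature} $v_i\in\R^{k_i}$ is centered and has finite moments of all orders. We put $k=\sum_ik_i$.
\item The \emph{background} is $\xi\sim\mathcal N(0,\lambda_0I_{d-k})$, where $\lambda_0\ge0$.
\end{itemize}
The gain $\phi_i$ of $v_i$ is the maximum of $\phi$ over the eigenvalues of its covariance.
\end{definition}

Coordinates within a feature may be dependent. In particular, any centered finite training set is a single feature with $\lambda_0=0$, so empirical losses are covered. The initialization and the algorithms below are rotation equivariant. We may therefore work in the above basis and take each covariance to be diagonal.

\paragraph{Neural network functions.}
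We consider
\[
f(x)=A^\top g(\theta,h),\qquad h=Wx,\qquad W\in\R^{m\times d},\quad A\in\R^{m'\times d}.
\]
The trunk $g$ contains all other layers and biases. We write $U=\binom WA\in\R^{q\times d}$, where $q=m+m'$, and $\omega=(\theta,U)$. The columns of $U$ that act on $v_i$ form $U_i=\binom{W_i}{A_i}$, and those that act on $\xi$ form $U_\xi=\binom{W_\xi}{A_\xi}$. As in \citet{han}, learning is measured by alignment. The quantity $\|W_i\|$ starts at order $d^{-1/2}$, and the feature is learned when it has constant order.

We call the trunk \emph{responsive} if $J=\E\nabla_hg(\theta,h)$ has rank $m$ for all $\omega$. This holds whenever $m$ of its outputs are $\varphi(h_1+b_1),\dots,\varphi(h_m+b_m)$ with $\varphi'>0$. Examples are two-layer tanh or softplus networks, and any deep network whose readout also sees such a first hidden layer.

\paragraph{Training objectives and algorithm.}
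Fix $\alpha,\beta>0$, and let $\epsilon\sim\mathcal N(0,I_d)$ be independent of $x_0$. Until Theorem~\ref{thm:shared} we treat one noise level, as \citet{han} do. With $\Sigma=\E[hh^\top]$, the loss is
\begin{equation}\label{eq:loss}
L(\omega)=\tfrac12\E\|f(x)-y\|^2-\tfrac12\E\|y\|^2+\tfrac\gamma2\big(\|\theta\|^2+\|A\|^2+\tr\Sigma-\log\det\Sigma\big).
\end{equation}
The coefficient $\gamma$ may be arbitrarily small. The penalty keeps the weights bounded and the embedding of full rank. It sees $W$ only through the covariance of $h$, so it favors neither features nor background. We study gradient descent, $\omega^{t+1}=\omega^t-\eta\nabla L(\omega^t)$, and noisy gradient flow,
\begin{equation}\label{eq:sde}
d\omega_t=-\nabla L(\omega_t)\,dt+\sqrt{2\nu}\,dB_t,\qquad \nu=\tau/(d-k-q).
\end{equation}
In this scaling, each row of $U$ receives noise of total variance about $2\tau$ per unit time. Explosion of \eqref{eq:sde} counts as failure in all probability bounds.

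\section{Main results}

\begin{condition}\label{cond}
We assume the following.
\begin{enumerate}
\item The trunk is $C^\infty$. It and each of its derivatives grow at most polynomially in $h$, locally uniformly in $\theta$.
\item The entries of $U$ are initialized independently from $\mathcal N(0,\sigma_0^2/d)$ with $\sigma_0>0$, and $\theta$ starts in a fixed bounded set.
\item The trunk, the features and $\alpha,\beta,a_1,a_2,\lambda_0,\gamma,\sigma_0$ are fixed, and $d$ is sufficiently large.
\end{enumerate}
\end{condition}

\begin{theorem}[Selection rule]\label{thm:main}
Assume Condition~\ref{cond} and $\gamma>0$. Run \eqref{eq:sde} and fix a feature $v_i$.
\begin{enumerate}
\item[(i)] Suppose $\phi_i\le\phi(\lambda_0)$. For every $\tau>0$ there are $c,C$ such that, for all $T\ge0$ and $0<\rho\le c$,
\[
\PP\Big(\|U_i(t)\|^2<\rho\ \text{ and }\ \sigma_m(W(t))\ge c\ \text{ for all }t\le T\Big)\ge1-C(1+T)e^{-cd\rho}.
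\]
The constants, and the required size of $d$, depend on the law of $v_i$ only through $k_i$ and upper bounds on its moments.
\item[(ii)] Suppose $\phi_i>\phi(\lambda_0)$, $m\ge k$, and the trunk is responsive. There are $r,\tau_0>0$ such that for every $\tau\in(0,\tau_0]$, with constants depending on $\tau$,
\[
\frac1T\int_0^T\PP\big(\|W_i(t)\|\le r\big)\,dt\le C\Big(\frac1T+\frac1d\Big)\log^2d\qquad\text{for all }0<T\le e^{cd}.
\]
\end{enumerate}
\end{theorem}

The rule applies to each feature separately, whatever the network learns about the others. The threshold does not depend on the trunk, the width, $\gamma$, $\tau$, or the higher moments of the feature.

\textbf{Noise prediction learns no features.}
For $y=\epsilon$, the gain $\beta^2/(\alpha^2\lambda+\beta^2)$ decreases in $\lambda$. This has the following consequence for representations.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, train with $y=\epsilon$ on any centered set of $n$ points of norm at most $R$, where $n,R$ are fixed. For $\rho\le c$, the following holds with probability at least $1-C(1+T)e^{-cd\rho}$. At all times $t\le T$, the laws of the hidden activations on noisy copies of any two training points are within $C\sqrt\rho$ in total variation.
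\end{corollary}

This applies to the centered patches of \citet{han} with $\|\mu\|=\Theta(1)$ and $\sigma_\xi^2d=\Theta(1)$, for any constant value of their parameter $n\cdot\SNR^2$. After polynomial training time, no probe of any layer distinguishes noisy copies of the two signal patches with advantage above $O(\sqrt{\log d/d})$. Their theorem concerns tied weights and uncentered data, so it is not contradicted. The term that drives learning in their loss depends on the data only through the mean patch $\bar x$, and $\langle\bar x,\mu_j\rangle/\langle\bar x,\xi_i\rangle=\Theta(n\cdot\SNR^2)$. This suggests that the balance they found reflects the mean.

\textbf{Data prediction and skip connections learn every feature.}
For $y=x_0$ the gain increases in $\lambda$, so every feature with $\lambda>\lambda_0$ is learned. A fixed skip connection from input to output has a similar effect on noise prediction. With coefficient $\beta/s(\lambda_0)$, it changes the target to $\epsilon-\beta x/s(\lambda_0)$, whose gain vanishes only at $\lambda_0$. The failure of noise prediction is thus specific to networks in which all information passes through the embedding.

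\textbf{Training can discard a feature that the best network uses.}
A feature that equals $\pm\mu$ with total probability $p$, and zero otherwise, enters the rule only through $p\mu^2$. Its value to a nonlinear network can be much larger than its gain.

\begin{proposition}\label{prop:gap}
Consider flow matching with $\lambda_0=0$, and fix $m\ge1$ and $0<\lambda\le1+2\beta/\alpha$. There are a rare feature of variance $\lambda$ and a responsive trunk with the following property. For all $\gamma,\tau>0$, with probability at least $1-Ce^{-cd}$, the error $\E\|f(x)-y\|^2$ along \eqref{eq:sde} exceeds its infimum over $\omega$ by at least $\lambda/2$ for all $t\le e^{cd}$.
\end{proposition}

The next result shows that the same threshold appears without training noise. Its first part also allows $\gamma=0$. Put $G=\E[gg^\top]+\gamma I$ and
\[
\cK_R=\{\omega:\ \|\omega\|\le R,\ \ \sigma_m(W),\,\sigma_m(J),\,\lambda_{\min}(G)\ge1/R\}.
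\]

\begin{theorem}[Gradient descent]\label{thm:gd}
\leavevmode
\begin{enumerate}
\item[(i)] Assume Condition~\ref{cond}, $\gamma\ge0$, and $\phi_i<\phi(\lambda_0)$ for all $i$. For every $R$ there are $\eta_0,c,C$ such that for $\eta\le\eta_0$, with probability at least $1-Ce^{-cd}$,
\[
\textstyle\sum_i\|U_i^t\|^2\le Ce^{-c\eta t}\sum_i\|U_i^0\|^2
\]
as long as the iterates have stayed in $\cK_R$. If $\gamma>0$ and the trunk is responsive, the bound holds for all $t$, for suitable $\eta_0,c,C$.
\item[(ii)] Assume item 1 of Condition~\ref{cond}, $\gamma>0$, and a responsive trunk. For every $\ell$ there are $\eta_0,r>0$ such that the following holds for \emph{all} $d\ge k+q$, all $\eta\le\eta_0$, and almost every initial point with $L<\ell$. If the iterates converge, their limit has $U_i=0$ for every Gaussian feature with $\phi_i<\phi(\lambda_0)$. If also $m\ge k$, it has $\|W_i\|>r$ for every feature with $\phi_i>\phi(\lambda_0)$. For a polynomial trunk, the iterates always converge.
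\end{enumerate}
\end{theorem}

\textbf{Networks shared across patches and noise levels.}
Finally, let an image consist of finitely many patches $(v_p,0)\in\R^k\times\R^{d-k}$. The joint vector $(v_p)_p$ is centered, with finite moments and nonsingular covariance. Take finitely many noise levels $l$, with $\alpha_l,\beta_l>0$. The tokens are
\[
h_{l,p}=W\big(\alpha_l(v_p,0)+\beta_l\epsilon_p\big)+b_{l,p},\qquad h_l=(h_{l,p})_p,
\]
with independent standard Gaussian $\epsilon_p$ and trainable vectors $b_{l,p}$. The trunks $g_{l,p}(\theta,h_l)$ satisfy item 1 of Condition~\ref{cond} and may mix tokens, for example by attention. We use the DDPM loss with a quadratic penalty:
\[
L=\frac12\sum_{l,p}\E\Big[\|A^\top g_{l,p}-\epsilon_p\|^2-\|\epsilon_p\|^2+\gamma\|h_{l,p}\|^2\Big]+\frac\gamma2\big(\|\theta\|^2+\|A\|^2\big).
\]
We initialize $U^0=\Gamma\Xi/\sqrt d$, where $\Xi$ has standard Gaussian entries and $\Gamma\in\R^{q\times q}$. The triple $(\theta^0,b^0,\Gamma)$ is independent of $\Xi$ and has a bounded density with compact support in $\{\det\Gamma\ne0\}$. Thus $\Gamma$ may be arbitrarily close to $\sigma_0I$. The \emph{blank run} is gradient descent on all-zero images of patch dimension $q$, started from $(\theta^0,b^0,U=\Gamma)$. It does not depend on the data or on $d$.

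\begin{theorem}[Shared networks]\label{thm:shared}
Fix $\gamma>0$ and a sufficiently small $\eta$. Let $\pi$ be the probability that the blank run converges to a point where $\bar J=\sum_{l,p}\beta_l\,\E[\partial g_{l,p}/\partial h_{l,p}]$ has rank $m$. Let $u^t$ denote the first $k$ columns of $U^t$ under gradient descent on the data. Then
\[
\liminf_{d\to\infty}\ \PP\Big(\sup_t\|u^t\|\le d^{-1/3}\ \text{ and }\ \lim_{t\to\infty}u^t=0\Big)\ge\pi.
\]
If each $g_{l,p}$ is polynomial and its first $m$ outputs are $h_{l,p}$, then $\pi=1$.
\end{theorem}

\section{Proof overview}

The dynamics of an arbitrary trunk cannot be solved. We instead compare a feature with the background, since both pass through the same trunk. Put $\psi(h,o)=\frac12\|A^\top g(\theta,h)\|^2-\langle g(\theta,h),o\rangle$, so that $L$ is $\E\psi(Wx,Ay)$ plus the penalty. Define
\[
H=\E\nabla_h^2\psi(Wx,Ay)+\gamma(I-\Sigma^{-1}),\qquad
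S(\lambda)=\begin{pmatrix}s(\lambda)H&-\kappa(\lambda)J^\top\\-\kappa(\lambda)J&G\end{pmatrix}.
\]
Also put $P=U_\xi U_\xi^\top$, $Q=W_\xi W_\xi^\top$ and, when $G\succ0$, $K=J^\top G^{-1}J\succeq0$.

\begin{lemma}\label{lem:key}
Suppose $W$ has rank $m$.
\begin{enumerate}
\item[(a)] If a coordinate of $x_0$ is $\mathcal N(0,\lambda)$ and independent of the others, its column $w$ of $U$ satisfies $\nabla_wL=S(\lambda)w$.
\item[(b)] If $U_i=0$, then $\nabla_{U_i}L=0$. The Hessian $\nabla_{U_i}^2L$ is block diagonal, with one block $S(\lambda)$ for each eigenvalue $\lambda$ of the covariance of $v_i$.
\item[(c)] If $G\succ0$, the Schur complement of $G$ in $S(\lambda)$ is $s(\lambda)(H-\phi(\lambda)K)$. If also $S(\lambda_0)P=\tau I$ for some $\tau\ge0$, then
\begin{equation}\label{eq:identity}
s(\lambda_0)\big(H-\phi(\lambda_0)K\big)Q=\tau I.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Features below the threshold}

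The noise in the background coordinates acts as a drift. As a result, \eqref{eq:sde} is equivalent to a diffusion in fixed dimension, with noise $\nu=O(1/d)$ and potential $F=L-\frac\tau2\log\det P$. Every critical point of $F$ satisfies $S(\lambda_0)P=\tau I$. There, \eqref{eq:identity} gives
\begin{equation}\label{eq:schur}
H-\phi(\lambda)K=\big(\phi(\lambda_0)-\phi(\lambda)\big)K+\frac\tau{s(\lambda_0)}Q^{-1}.
\end{equation}
The unknown matrix $H$ has been eliminated from the right side. If $\phi(\lambda)\le\phi(\lambda_0)$, small weights on the feature contract near \emph{every} critical point, including saddles. They can grow only while the gradient is large, and then $F$ decreases. We make this precise with the Lyapunov function $e^{CF_0}\|U_i\|^2$, where $F_0$ is $F$ evaluated at $U_i=0$.

\subsection{Features above the threshold}

If $m\ge k$ and a feature is missed, some direction of the embedding carries only background. For small $\tau$, the right side of \eqref{eq:schur} then has a negative eigenvalue. So every critical point that misses the feature is a strict saddle. Leaving such a saddle takes time $O(\log d)$ and dissipates energy $\Omega(1/\log d)$, which bounds the total time spent there.

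\section{Conclusion}

For networks with a narrow embedding, the prediction target decides which features are learned, through a comparison that does not involve the trunk. Rare and weak features are learned under data prediction, but not as a consequence of denoising itself.

The results have limits. Apart from Theorem~\ref{thm:gd}(ii), the width and the features are fixed as $d$ grows, and the constants come from compactness. The positive results give alignment of constant order, not an optimal denoiser. The penalty on the embedding is not ordinary weight decay. For noiseless training, we do not settle the case of a non-Gaussian feature below the threshold when others lie above it. We also do not treat minibatch noise or report experiments.

\begin{thebibliography}{99}\small
\bibitem[Absil et~al.(2005)]{absil} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
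\bibitem[Alexander et~al.(1992)]{alexander} J. C. Alexander, J. A. Yorke, Z. You, and I. Kan. Riddled basins. \emph{Int. J. Bifurcation and Chaos}, 2, 1992.
\bibitem[Baldi \& Hornik(1989)]{baldi} P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 2, 1989.
\bibitem[Bardone et~al.(2026)]{bardone} L. Bardone, C. Merger, and S. Goldt. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901, 2026.
\bibitem[Ben Arous et~al.(2020)]{bgj} G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.}, 48, 2020.
\bibitem[Cui \& Zdeborov\'a(2023)]{cui} H. Cui and L. Zdeborov\'a. High-dimensional asymptotics of denoising autoencoders. \emph{NeurIPS}, 2023.
\bibitem[Han et~al.(2025)]{han} A. Han, W. Huang, Y. Cao, and D. Zou. On the feature learning in diffusion models. \emph{ICLR}, 2025. arXiv:2412.01021.
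\bibitem[Ho et~al.(2020)]{ho} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Jin et~al.(2017)]{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade, and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem[Jin \& Wang(2026)]{jinwang} Q. Jin and C. Wang. Understanding and learning prediction targets in diffusion models. arXiv:2601.21419, 2026.
\bibitem[Journ\'ee et~al.(2010)]{journee} M. Journ\'ee, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 20, 2010.
\bibitem[Kang et~al.(2026)]{kang} G. Kang, P. Liu, B. Qian, and X. Cheng. The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction. arXiv:2610.34834, 2026.
\bibitem[Lee et~al.(2019)]{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
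\bibitem[Li \& He(2025)]{lihe} T. Li and K. He. Back to basics: Let denoising generative models denoise. arXiv:2511.13720, 2025.
\bibitem[Liang et~al.(2026)]{liang} T. Liang, S. Kou, Z. Xi, E. Singh, K. Zhou, Z. Deng, A. Cloninger, Y.-X. Wang, and R. Parhi. Residual-stream burden shapes representation learning in diffusion transformers. arXiv:2609.33895, 2026.
\bibitem[Lipman et~al.(2023)]{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Saad \& Solla(1995)]{saad} D. Saad and S. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 52, 1995.
\bibitem[Salimans \& Ho(2022)]{salimans} T. Salimans and J. Ho. Progressive distillation for fast sampling of diffusion models. \emph{ICLR}, 2022.
\bibitem[Wang(2026)]{wang} R. Wang. Denoising is Stein: Moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.
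\bibitem[Wu \& Cao(2026)]{wu} L. Wu and Y. Cao. Understanding generalization and memorization in diffusion models through feature learning. arXiv:2612.49947, 2026.
\bibitem[Xiang et~al.(2023)]{xiang} W. Xiang, H. Yang, D. Huang, and Y. Wang. Denoising diffusion autoencoders are unified self-supervised learners. \emph{ICCV}, 2023.
\bibitem[Zhang et~al.(2025)]{zhang} Z. Zhang, X. Li, X. Li, L. Shi, M. Wu, M. Tao, and Q. Qu. Generalization of diffusion models arises with a balanced representation space. arXiv:2512.20963, 2025.
\bibitem[Zheng et~al.(2025)]{zheng} B. Zheng, N. Ma, S. Tong, and S. Xie. Diffusion transformers with representation autoencoders. arXiv:2510.11690, 2025.
\end{thebibliography}

\appendix

\section{Preliminary lemmas}

The growth and moment assumptions allow differentiation under the expectation. Hence $L$ is smooth on $\{\rank W=m\}$, and on compact subsets its derivatives are bounded in terms of the moments of the data.

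\begin{proof}[Proof of Lemma~\ref{lem:key}]
(a) Let the coordinate be $j$ and write $w=\binom za$. The pair $(x_j,y_j)$ is Gaussian and independent of the other coordinates, with $\E x_j^2=s(\lambda)$ and $\E x_jy_j=\kappa(\lambda)$. Since $\nabla_o\psi=-g$, Gaussian integration by parts gives
\[
\E[x_j\nabla_h\psi]=s(\lambda)\E[\nabla_h^2\psi]z-\kappa(\lambda)J^\top a,\qquad \E[y_jg]=\kappa(\lambda)Jz.
\]
Substitute these into $\nabla_zL=\E[x_j\nabla_h\psi]+\gamma s(\lambda)(I-\Sigma^{-1})z$ and $\nabla_aL=Ga-\E[y_jg]$.

(b) Perturb $U_i=0$ to have columns $w_j=\binom{z_j}{a_j'}$, where coordinate $j$ has variance $\lambda_j$. Then $h$, $o$, $AA^\top$ and $\Sigma$ change by
\[
\textstyle\sum_jz_jx_j,\qquad \sum_ja_j'y_j,\qquad \sum_ja_j'a_j'^\top,\qquad \sum_js(\lambda_j)z_jz_j^\top.
\]
The pairs $(x_j,y_j)$ are centered, uncorrelated across $j$, and independent of the unperturbed $(h,o)$. So the first-order term of $L$ vanishes. The second-order term is
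\[
\tfrac12\textstyle\sum_j\big(s(\lambda_j)z_j^\top Hz_j-2\kappa(\lambda_j)a_j'^\top Jz_j+a_j'^\top Ga_j'\big)=\tfrac12\sum_jw_j^\top S(\lambda_j)w_j.
\]

(c) The first claim follows from \eqref{eq:gain}. With $P_{21}=A_\xi W_\xi^\top$, the first block column of $S(\lambda_0)P=\tau I$ reads
\[
s(\lambda_0)HQ-\kappa(\lambda_0)J^\top P_{21}=\tau I,\qquad GP_{21}=\kappa(\lambda_0)JQ.
\]
Eliminating $P_{21}$ gives \eqref{eq:identity}.
\end{proof}

The contribution of the background to $(h,o)$ is a centered Gaussian vector whose covariance is determined by $P$. Thus $L,H,J,G$ depend on $U_\xi$ and $d$ only through $P$. We may replace $U_\xi$ by any $M\in\R^{q\times q}$ with $MM^\top=P$. We call the resulting problem, which has $d=k+q$, the \emph{reduced} problem.

\begin{lemma}\label{lem:reduce}
Let $d\ge k+q$, and start the reduced problem from $M=P^{1/2}$. Under gradient descent, $(\theta,(U_i)_i,P)$ is the same in the full and reduced problems. Under \eqref{eq:sde}, until it leaves any given compact subset of $\{P\succ0\}$, it has the same law as under the reduced diffusion
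\begin{equation}\label{eq:reduced}
d\omega_t=-\nabla F(\omega_t)\,dt+\sqrt{2\nu}\,dB_t,\qquad F=L-\tau\log|\det M|.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:key}(a), a gradient step multiplies both $U_\xi$ and $M$ on the left by $I-\eta S(\lambda_0)$. This proves the first claim.

For the second, let $\Phi$ be a smooth function of $P=XX^\top$ with $X\in\R^{q\times D}$, and let $\Phi'$ be its symmetric gradient. Then $\nabla_X\Phi=2\Phi'X$, so inner products of such gradients depend only on $P$. The Laplacian in $X$ equals $2D\tr\Phi'$ plus a term that depends only on $P$ and $\Phi''$. Passing from $D=q$ to $D=d-k$ therefore adds
\[
2\nu(d-k-q)\tr\Phi'=\tau\langle\nabla_M\log|\det M|,\nabla_M\Phi\rangle
\]
to the generator. The same holds when $\Phi$ also depends on the other variables. So both processes induce the same generator on $(\theta,(U_i)_i,P)$. Its coefficients are smooth and elliptic on $\{P\succ0\}$, and hence it determines the stopped law.
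\end{proof}

From now on we work in the reduced problem, whose dimension does not depend on $d$. Let $\gamma>0$. We have $\Sigma\succeq\beta^2WW^\top$ and $\tr\Sigma-\log\det\Sigma\ge\frac12\tr\Sigma$, so $L\ge c\|\omega\|^2-C$. On bounded sets, $L\to\infty$ as $\sigma_m(W)\to0$. Also $\log|\det M|\le q\log(1+\|M\|)$. It follows that:
\begin{itemize}
\item the sublevel sets of $L$ and of $L-q\log(1+\|M\|)$ are compact subsets of $\{\rank W=m\}$;
\item for $\tau>0$, the sublevel sets of $F$ are compact subsets of $\{\det M\ne0\}$.
\end{itemize}
Since $\nabla_MF=S(\lambda_0)M-\tau M^{-\top}$, we also have
\begin{equation}\label{eq:crit}
\nabla_MF=0\quad\Longrightarrow\quad S(\lambda_0)P=\tau I.
\end{equation}
This includes the case $\tau=0$, where $F=L$.

Let $\cE$ be the event that initially $\frac12\sigma_0^2I\preceq P\preceq2\sigma_0^2I$ and $\|U_i\|\le1$ for all $i$. Gaussian concentration gives $\PP(\cE)\ge1-Ce^{-cd}$.

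\begin{lemma}\label{lem:curv}
Let $\cK$ be a compact parameter set on which $S$ and the gradient of a function $F_0$ are continuous, and let $\Lambda\subset[0,\infty)$ be compact. Suppose $S(\lambda)\succ0$ for all $\lambda\in\Lambda$ at every critical point of $F_0$ in $\cK$. Then there are $c_1,C_1>0$ such that
\[
S(\lambda)\succeq\big(c_1-C_1\|\nabla F_0\|^2\big)I\qquad\text{on }\cK\times\Lambda.
\]
\end{lemma}
\begin{proof}
By compactness there are $c_1,\delta>0$ such that $S(\lambda)\succeq c_1I$ wherever $\|\nabla F_0\|\le\delta$. Elsewhere $S(\lambda)\succeq-CI$. Take $C_1=(c_1+C)/\delta^2$.
\end{proof}

\section{Noisy gradient flow}

\subsection{Useful lemmas}

Let $\cA$ be the generator of \eqref{eq:reduced}. For a smooth function $V$ and $a>0$,
\begin{equation}\label{eq:exp}
\cA e^{aV/\nu}=\frac a\nu\,e^{aV/\nu}\Big(-\langle\nabla F,\nabla V\rangle+a\|\nabla V\|^2+\nu\tr\nabla^2V\Big).
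\end{equation}

\begin{lemma}\label{lem:confine}
Let $V$ be smooth near a compact set $\cD\subset\{V\le\ell,\ \det M\ne0\}$, and let $\delta>0$. Suppose that $\nabla V\ne0$ and $\langle\nabla F,\nabla V\rangle\ge\frac12\|\nabla V\|^2$ on $\cD\cap\{V\ge\ell-\delta\}$. If $V(\omega_0)\le\ell-\delta$, the probability of reaching $V=\ell$ by time $T$ without having left $\cD$ is at most $C(1+T)e^{-cd}$.
\end{lemma}
\begin{proof}
Let $\Phi=e^{(V-\ell+\delta)/(4\nu)}$, with $\nu$ small. By \eqref{eq:exp}, on $\cD$ we have $\cA\Phi\le0$ where $V\ge\ell-\delta$, and $\cA\Phi\le C/\nu$ elsewhere. Dynkin's formula and Markov's inequality bound the probability by $(1+CT/\nu)e^{-\delta/(4\nu)}$.
\end{proof}

\begin{lemma}\label{lem:escape}
Let $F$ be any smooth, compactly supported function on a Euclidean space. Let $\cB$ be a compact set containing no second-order point of $F$. For small $\nu$, every solution of $d\omega_t=-\nabla F\,dt+\sqrt{2\nu}\,dB_t$ satisfies
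\[
\int_0^T\PP(\omega_t\in\cB)\,dt\le C(1+\nu T)\log^2(1/\nu).
\]
\end{lemma}
\begin{proof}
It\^o's formula gives $\E\int_0^T\|\nabla F\|^2dt\le C(1+\nu T)$. Let $t_*=C_*\log(1/\nu)$ with $C_*$ large. We claim that, from every starting point in $\cB$,
\begin{equation}\label{eq:dissipate}
\E\int_0^{t_*}\|\nabla F(\omega_t)\|^2dt\ge c/t_*.
\end{equation}
The lemma then follows from the Markov property, which gives
\[
\frac c{t_*}\int_0^T\PP(\omega_t\in\cB)\,dt\le\int_0^T\E\int_t^{t+t_*}\|\nabla F(\omega_{t'})\|^2dt'\,dt\le Ct_*\big(1+\nu(T+t_*)\big).
\]

By compactness, it suffices to prove \eqref{eq:dissipate} for starting points in a small ball $B(\omega_*,r)$ around each $\omega_*\in\cB$. With probability $1-o(1)$ as $\nu\to0$, we have $\sqrt{2\nu}\sup_{t\le t_*}\|B_t\|\le r/2$. On this event, leaving $B(\omega_*,2r)$ by time $t_*$ forces $\int_0^{t_*}\|\nabla F\|\ge r/2$, and hence $\int_0^{t_*}\|\nabla F\|^2\ge r^2/(4t_*)$.

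If $\nabla F(\omega_*)\ne0$, choose $r$ so that $\|\nabla F\|\ge c$ on $B(\omega_*,2r)$. Paths that stay in this ball then also have a large integral, and \eqref{eq:dissipate} follows.

Otherwise $\nabla^2F(\omega_*)$ has a unit eigenvector $z$ with eigenvalue $-\mu_1<0$. We show that the probability $p$ of leaving the ball by time $t_*$ is bounded below. Choose $\mu\in(0,\mu_1)$ so that $D=\nabla^2F(\omega_*)+\mu I$ is invertible. Choose $r$ so that $\|\nabla^2F-\nabla^2F(\omega_*)\|_{\rm op}\le\sigma_{\min}(D)$ on $B(\omega_*,2r)$.

Let $\tilde\omega_t$ have the same starting point and be driven by $B_t+\min(t,t_0)z$, where $t_0$ is a small constant. Put $\Delta_t=\tilde\omega_t-\omega_t$ and $Y_t=-\Delta_t^\top D\Delta_t$. Gronwall's inequality gives $\Delta_{t_0}=\sqrt{2\nu}\,t_0(z+O(t_0))$, so $Y_{t_0}\ge c\nu$. After time $t_0$, while both paths are in the ball, $\dot\Delta_t=-(D-\mu I+E_t)\Delta_t$ with $\|E_t\|_{\rm op}\le\sigma_{\min}(D)$. Therefore
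\[
\dot Y_t=2\mu Y_t+2\|D\Delta_t\|^2+2\langle D\Delta_t,E_t\Delta_t\rangle\ge2\mu Y_t.
\]
But $Y_t$ is bounded while both paths are in the ball. So for large $C_*$, one of them leaves by time $t_*$. The Cameron--Martin density of the shift has second moment $e^{t_0}$, so $\tilde\omega$ leaves with probability at most $\sqrt{e^{t_0}p}$. Thus $p+\sqrt{e^{t_0}p}\ge1$, which gives $p\ge c$.
\end{proof}

\subsection{Features below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $u=U_i$, $\omega=(\omega',u)$ and $F_0(\omega')=F(\omega',0)$. In this proof $S(\lambda)$ is evaluated at $(\omega',0)$. Neither $F_0$ nor $S(\lambda)$ depends on the law of $v_i$.

\emph{Step 1: a compact region.} On $\cE$ the initial value of $F_0$ is at most a constant $\ell_0$. The critical values of $F_0$ form a closed null set, by compactness of sublevel sets and Sard's theorem. Choose an interval $[\ell-\delta,\ell]$ above $\ell_0$ that contains none of them. Put $\cD=\{F_0\le\ell,\ \|u\|\le r\}$, with $r\le1$ to be chosen. On $\cD$ we have $\sigma_m(W)\ge c$. Lemma~\ref{lem:key}(b) and Taylor's theorem give
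\begin{equation}\label{eq:taylor}
\nabla_{\omega'}F=\nabla F_0+O(\|u\|),\qquad \nabla_{w_j}F=S(\lambda_j)w_j+O(\|u\|^2),
\end{equation}
where $w_j$ are the columns of $u$. For small $r$, Lemma~\ref{lem:confine} thus applies with $V=F_0$.

\emph{Step 2: a Lyapunov function.} Let $\bar\lambda$ be an upper bound on $\E\|v_i\|^2$, and put $\Lambda=\{\lambda\in[0,\bar\lambda]:\phi(\lambda)\le\phi(\lambda_0)\}$. This set contains every $\lambda_j$. At a critical point of $F_0$ we have $G\succ0$ and $Q\succ0$, and \eqref{eq:crit} gives \eqref{eq:schur}. So $S(\lambda)\succ0$ for all $\lambda\in\Lambda$. Take $c_1,C_1$ from Lemma~\ref{lem:curv} on $\{F_0\le\ell\}$, and define
\[
\Psi=e^{2C_1F_0(\omega')}\|u\|^2.
\]
By \eqref{eq:taylor}, on $\cD$ and for small $r$,
\[
-\langle\nabla F,\nabla\Psi\rangle\le\Psi\Big(-2C_1\|\nabla F_0\|^2-2\big(c_1-C_1\|\nabla F_0\|^2\big)+C\|u\|\Big)\le-c_1\Psi.
\]
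On $\cD$ we also have $c\|u\|^2\le\Psi\le C\|u\|^2$, $\|\nabla\Psi\|^2\le C\Psi$ and $|\tr\nabla^2\Psi|\le C$.

\emph{Step 3: the tail bound.} For a small constant $a$, \eqref{eq:exp} gives
\[
\cA e^{a\Psi/\nu}\le a\,e^{a\Psi/\nu}\Big(C-\frac{c_1\Psi}{2\nu}\Big)\le C'\qquad\text{on }\cD.
\]
The last step holds because the bracket is positive only when $\Psi/\nu$ is bounded. On $\cE$, the initial value of $\Psi/\nu$ is at most a constant times a $\chi^2_{qk_i}$ variable. So $\E[\mathbf 1_\cE e^{a\Psi(\omega_0)/\nu}]\le2$ for small $a$.

Let $\rho\le r^2$, and let $\zeta$ be the first time that $\|u\|^2\ge\rho$ or $F_0\ge\ell$. Dynkin's formula gives $\E[\mathbf 1_\cE e^{a\Psi(\omega_{T\wedge\zeta})/\nu}]\le2+C'T$. Hence
\[
\PP\big(\cE,\ \zeta\le T,\ \|u_\zeta\|^2\ge\rho\big)\le C(1+T)e^{-cd\rho}.
\]
Lemma~\ref{lem:confine} bounds the probability of the other way of stopping. Adding $\PP(\cE^c)$ completes the proof. The law of $v_i$ entered only through $k_i$, $\bar\lambda$ and the remainders in \eqref{eq:taylor}.
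\end{proof}

\subsection{Features above the threshold}

\begin{lemma}\label{lem:saddle}
Suppose $\gamma>0$, $m\ge k$, $\phi_i>\phi(\lambda_0)$, and the trunk is responsive. For every compact $\cK\subset\{\rank W=m\}$ there are $r,\tau_0>0$ such that, for $\tau\in[0,\tau_0]$, no point of $\cK$ satisfies
\[
\|W_i\|\le r,\qquad S(\lambda_0)P=\tau I,\qquad \nabla_{U_i}L=0,\qquad \nabla_{U_i}^2L\succeq0.
\]
\end{lemma}
\begin{proof}
Otherwise compactness gives a point that satisfies these conditions with $r=\tau=0$. There $W_i=0$, so $h$ is independent of the block of $y$ that belongs to $v_i$. Hence $0=\nabla_{A_i}L=GA_i$, and $U_i=0$.

Since $\rank W=m>k-k_i$, we have $Q\ne0$. Take $z\ne0$ in the range of $Q$. By \eqref{eq:identity}, $Hz=\phi(\lambda_0)Kz$. Responsiveness gives $K\succ0$, so
\[
z^\top(H-\phi_iK)z=\big(\phi(\lambda_0)-\phi_i\big)z^\top Kz<0.
\]
By Lemma~\ref{lem:key}(b) and (c), this contradicts $\nabla_{U_i}^2L\succeq0$.
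\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
On $\cE$ we have $F(\omega_0)\le\ell_0$ for a constant $\ell_0$, uniformly in $\tau\le1$. The set $\{F\le\ell_0+1\}$ lies in the compact set $\cK=\{L-q\log(1+\|M\|)\le\ell_0+1\}$. Take $r$ and $\tau_0\le1$ from Lemma~\ref{lem:saddle}, and fix $\tau\in(0,\tau_0]$.

By Sard's theorem, some interval $[\ell-\delta,\ell]\subset(\ell_0,\ell_0+1)$ contains no critical value of $F$. Lemma~\ref{lem:confine} with $V=F$ shows that the process stays in $\{F<\ell\}$ up to time $T$, except with probability $C(1+T)e^{-c'd}$.

Multiply $F$ by a smooth cutoff that equals one near $\{F\le\ell\}$ and has compact support in $\{\det M\ne0\}$. This does not change the process before it leaves $\{F\le\ell\}$. By \eqref{eq:crit} and Lemma~\ref{lem:saddle}, the set $\cB=\{F\le\ell,\ \|W_i\|\le r\}$, defined with the original $F$, contains no second-order point. Lemma~\ref{lem:escape} now gives
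\[
\frac1T\int_0^T\PP(\|W_i(t)\|\le r)\,dt\le C\Big(\frac1T+\nu\Big)\log^2\frac1\nu+C(1+T)e^{-c'd}.
\]
For $T\le e^{c'd/2}$ the last term is $O(1/d)$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor}]
Treat the training set as one feature of dimension $n$, with $\lambda_0=0$. Since $\phi\le\phi(0)$, Theorem~\ref{thm:main}(i) applies, with constants uniform over training sets. Given $x_0$, the embedding has law $\mathcal N(\alpha Wx_0,\beta^2WW^\top)$. For two training points, the means differ by at most $2\alpha R\sqrt\rho$, and the common covariance is at least $\beta^2c^2I$. Pinsker's inequality bounds the total variation by $C\sqrt\rho$. All hidden activations are functions of the embedding.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let the first coordinate be $v\in\{0,\pm\mu\}$, symmetric with $\PP(v\ne0)=\lambda/\mu^2$. Rounding $x_1/\alpha$ to the nearest of these values estimates $v$ with mean squared error at most $4\mu^2\PP(|\epsilon_1|\ge\alpha\mu/(2\beta))$. This tends to zero as $\mu\to\infty$. Since $y_1=x_1/\beta-(1+\alpha/\beta)v$, for large $\mu$ there is $\varphi\in C_c^\infty(\R)$ with $\E(\varphi(x_1)-y_1)^2\le\lambda/4$.

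Take $g(h)=(h,\varphi(h_1))$. Let $W$ select the first coordinate and $m-1$ background coordinates, on which $y_j=x_j/\beta$. As $\E y_1^2=1+\lambda$, a suitable readout has error at most $\E\|y\|^2-m-3\lambda/4$.

If instead $U_1=0$, then $\E[y\mid h]$ is the projection of $\epsilon$ onto the row space of $W$. The error is then at least $\E\|y\|^2-m$. The difference $\E\|f(x)-y\|^2-\E\|y\|^2$ is Lipschitz on the set $\cD$ in the proof of Theorem~\ref{thm:main}(i). So the error is at least $\E\|y\|^2-m-\lambda/4$ before the stopping time $\zeta$, if $\rho$ is a small constant. That proof applies because $\phi(\lambda)\le\phi(0)$, and it gives $\PP(\zeta\le e^{cd})\le Ce^{-cd}$ for small $c$.
\end{proof}

\section{Gradient descent}

For small $\eta$, a step from a given compact subset of the domain of $L$ satisfies
\begin{equation}\label{eq:descent}
L(\omega^{t+1})\le L(\omega^t)-\tfrac\eta2\|\nabla L(\omega^t)\|^2.
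\end{equation}
In particular, a compact sublevel set is invariant. We use two published results.
\begin{itemize}
\item[(R1)] \citep{lee} Let $\cT$ be a $C^1$ map of an open set into itself with $\det D\cT\ne0$. The points whose orbits converge to a fixed point at which $D\cT$ has an eigenvalue of modulus greater than one form a null set.
\item[(R2)] \citep{absil} Gradient descent iterates converge if they satisfy \eqref{eq:descent} and stay in a compact set near which $L$ is real analytic.
\end{itemize}

\subsection{One noise level}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
(i) Merge the features into one, with weights $u$, and put $F_0(\omega')=L(\omega',0)$. If $\omega\in\cK_R$ and $\|u\|\le r$ with $r$ small, then $(\omega',0)\in\cK_{2R}$. At a critical point of $F_0$ in $\cK_{2R}$, we have $Q=WW^\top\succ0$ and $K\succ0$. Then \eqref{eq:identity} with $\tau=0$ gives $H=\phi(\lambda_0)K$. So $S(\lambda_j)\succ0$ for every eigenvalue $\lambda_j$ of the feature covariance.

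Apply Lemma~\ref{lem:curv} and the expansion \eqref{eq:taylor}, noting that $\|\nabla F_0\|^2\le2\|\nabla L\|^2+C\|u\|^2$. For small $r$ and $\eta$, we obtain
\[
\|u^{t+1}\|\le\Big(1-\tfrac12\eta c_1+2\eta C_1\|\nabla L(\omega^t)\|^2\Big)\|u^t\|
\]
whenever $\omega^t\in\cK_R$ and $\|u^t\|\le r$. By \eqref{eq:descent}, $\eta\sum_t\|\nabla L(\omega^t)\|^2\le C$ while the iterates stay in $\cK_R$. Induction gives $\|u^t\|\le C_2e^{-c_1\eta t/2}\|u^0\|$, provided $\|u^0\|\le r/C_2$. The latter has probability at least $1-Ce^{-cd}$.

If $\gamma>0$, then on $\cE$ the iterates stay in a fixed compact sublevel set of $L$. For a responsive trunk, this set lies in some $\cK_R$.

(ii) Apply (R1) on $\{L<\ell\}$ in the reduced problem. Outside a null set of initial points, any limit is a second-order point. Whether an initial point is exceptional depends on $M$ only through $P$. The Wishart laws with $q$ and $d-k$ degrees of freedom have the same null sets, so the exceptional set is also null in the full problem. The claim on $\|W_i\|$ now follows from Lemma~\ref{lem:saddle} with $\tau=0$.

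At the limit, $S(\lambda_0)M=0$, and $S(\lambda_0)\ne0$ because $G\succ0$. So $M$ is singular, and after a rotation of the background it has a zero column. Lemma~\ref{lem:key}(b), applied to that coordinate, shows that $S(\lambda_0)$ is a principal block of the Hessian. Hence $S(\lambda_0)\succeq0$, that is, $H\succeq\phi(\lambda_0)K$. Since $K\succ0$, we get $S(\lambda)\succ0$ whenever $\phi(\lambda)<\phi(\lambda_0)$. By Lemma~\ref{lem:key}(a), each column $w$ of a Gaussian feature below the threshold satisfies $S(\lambda)w=0$, so it vanishes. Convergence for polynomial trunks follows from (R2).
\end{proof}

\subsection{Shared networks}

We now take the setting of Theorem~\ref{thm:shared}. Write $u=\binom{W_v}{A_v}$ and $\omega=(\omega',u)$. With $o_p=A\epsilon_p$, define
\[
\psi_l=\sum_p\Big(\tfrac12\|A^\top g_{l,p}\|^2-\langle g_{l,p},o_p\rangle\Big)+\tfrac\gamma2\|h_l\|^2,\qquad H_l=\E\nabla^2_{h_l}\psi_l=\nabla^2_{b_l}L.
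\]
Let $H_{l,pp}$ be the diagonal blocks of $H_l$, and put
\[
\bar H=\sum_{l,p}\beta_l^2H_{l,pp},\qquad \bar G=\sum_{l,p}\E[g_{l,p}g_{l,p}^\top]+\gamma I,\qquad
\bar S=\begin{pmatrix}\bar H&-\bar J^\top\\-\bar J&\bar G\end{pmatrix}.
\]
Integration by parts, as in Lemma~\ref{lem:key}(a), gives $\nabla_{U_\xi}L=\bar SU_\xi$. So we may again pass to the reduced problem. The expansion in Lemma~\ref{lem:key}(b) shows that at $u=0$ we have $\nabla_uL=0$ and
\begin{equation}\label{eq:shared}
\nabla_u^2L[u,u]=\tr(u^\top\bar Su)+\sum_l\alpha_l^2\,\E\big[z^\top H_lz\big],\qquad z=(W_vv_p)_p.
\end{equation}
Thus $\{u=0\}$ is invariant, and gradient descent on it is the blank run.

The loss is coercive. With probability tending to one, both runs therefore stay in a fixed ball. Multiply $L$ by a radial cutoff that equals one on a larger ball. This preserves the invariance of $\{u=0\}$. For small $\eta$, the map $\cT=\mathrm{id}-\eta\nabla L$ is then a diffeomorphism with bounded second derivatives and $\frac12I\preceq D\cT\preceq\frac32I$.

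\begin{lemma}\label{lem:transverse}
Let $\omega_*$ be a second-order point of $L|_{u=0}$ in the fixed ball, at which $\bar J$ has rank $m$. Then $\nabla^2L(\omega_*)\succeq0$, and its kernel lies in $\{u=0\}$.
\end{lemma}
\begin{proof}
The mixed derivatives in $\omega'$ and $u$ vanish, so it suffices to show that \eqref{eq:shared} is positive definite. Each $H_l$ is a principal block of the Hessian of $L|_{u=0}$, so $H_l\succeq0$. Since $\bar SM=0$ and $\bar G\succ0$, the zero-column argument above gives $\bar S\succeq0$. As $(v_p)_p$ has nonsingular covariance, the second term of \eqref{eq:shared} is at least $c\tr(W_v^\top\bar HW_v)$.

Suppose \eqref{eq:shared} vanishes. Then $\bar Su=0$ and $\bar HW_v=0$. These give $\bar J^\top A_v=0$ and $\bar GA_v=\bar JW_v$. Hence $A_v^\top\bar GA_v=0$, so $A_v=0$. Then $\bar JW_v=0$, so $W_v=0$.
\end{proof}

Below, $|\cdot|$ denotes Lebesgue measure on $\{u=0\}$, and $\cX^\varepsilon$ is the closed $\varepsilon$-neighborhood of $\cX$ in that subspace.

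\begin{lemma}\label{lem:shadow}
For $\omega_*$ as in Lemma~\ref{lem:transverse}, there are $r>0$ and $\varrho_1<1$ with the following property. Let $\cX$ be the compact set of points of $\{u=0\}$ whose orbits stay in the closed ball $\bar B(\omega_*,r)$. Let $\cX_u$ be the set of $\omega'$ for which the orbit of $(\omega',u)$ satisfies $\|u^t\|\le2\varrho_1^t\|u\|$ for all $t$. Then
\[
\sup_{\|u\|\le\varepsilon/2}|\cX^\varepsilon\setminus\cX_u|\to0\qquad\text{as }\varepsilon\to0.
\]
\end{lemma}
\begin{proof}
The matrix $D=D\cT(\omega_*)$ is symmetric, with spectrum in $[\frac12,1]$. Let $\Pi_c$ project onto its eigenspace for the eigenvalue one, which lies in $\{u=0\}$. Put $\Pi_s=I-\Pi_c$ and $\varrho_0=\|D\Pi_s\|_{\rm op}<1$. Fix $\varrho_0<\varrho_1<\varrho_2<1$. Choose $\delta>0$ so that $(1+\delta)\varrho_1\le\varrho_2$ and
\begin{equation}\label{eq:delta}
\delta\Big(\frac1{\varrho-\varrho_0}+\frac1{1-\varrho}\Big)\le\frac12\qquad\text{for }\varrho\in\{\varrho_1,\varrho_2\}.
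\end{equation}
Choose $r$ so that $\|D\cT-D\|_{\rm op}\le\delta$ on $\bar B(\omega_*,2r)$. Put $N(\omega,\Delta)=\cT(\omega+\Delta)-\cT(\omega)-D\Delta$. For $\omega\in\bar B(\omega_*,r)$ and $\|\Delta\|\le r$, this is $\delta$-Lipschitz in $\Delta$ and $C\|\Delta\|$-Lipschitz in $\omega$.

Let $\bar\omega\in\cX$ have orbit $(\bar\omega^t)$, and let $\|u\|\le r/2$. Consider the equations
\begin{equation}\label{eq:perron}
\Delta_t=D^t(0,u)+\sum_{j<t}D^{t-1-j}\Pi_sN(\bar\omega^j,\Delta_j)-\sum_{j\ge t}\Pi_cN(\bar\omega^j,\Delta_j),\qquad t\ge0.
\end{equation}
Write $\|\Delta\|_\varrho=\sup_t\varrho^{-t}\|\Delta_t\|$. The vector $(0,u)$ lies in the range of $\Pi_s$. So by \eqref{eq:delta}, the right side of \eqref{eq:perron} is a $\frac12$-contraction of $\{\|\Delta\|_{\varrho_1}\le2\|u\|\}$ into itself. Its fixed point satisfies $\Delta_{t+1}=D\Delta_t+N(\bar\omega^t,\Delta_t)$, so $\bar\omega^t+\Delta_t$ is an orbit of $\cT$. This orbit starts at $\bar\omega+\chi_u(\bar\omega)+(0,u)$, where $\chi_u(\bar\omega)=\Pi_c\Delta_0$ lies in $\{u=0\}$ and has norm at most $2\|u\|$. Hence
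\[
(\mathrm{id}+\chi_u)(\cX)\subset\cX_u\cap\cX^{2\|u\|}.
\]

For two points $\bar\omega,\tilde\omega\in\cX$ we have $\|\bar\omega^t-\tilde\omega^t\|\le(1+\delta)^t\|\bar\omega-\tilde\omega\|$. Subtracting their equations \eqref{eq:perron} gives
\[
\|\Delta-\tilde\Delta\|_{\varrho_2}\le\tfrac12\|\Delta-\tilde\Delta\|_{\varrho_2}+C\|u\|\,\|\bar\omega-\tilde\omega\|.
\]
So $\chi_u$ is $C\|u\|$-Lipschitz. For small $u$, the map $\mathrm{id}+\chi_u$ thus has a $(1-C\|u\|)^{-1}$-Lipschitz inverse, and its image has measure at least $(1-C'\|u\|)|\cX|$. For $\|u\|\le\varepsilon/2$ we conclude that $|\cX^\varepsilon\setminus\cX_u|\le|\cX^\varepsilon|-(1-C'\varepsilon)|\cX|$. This tends to zero because $\cX$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
By (R1), any limit of the blank run is almost surely a second-order point of $L|_{u=0}$. The points in Lemma~\ref{lem:transverse} are covered by countably many of the open balls $B(\omega_*,r)$ from Lemma~\ref{lem:shadow}. Up to a null set, the event defining $\pi$ is therefore contained in a countable union of events
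\[
\mathcal G=\{\text{the blank run is in }\cX\text{ at step }t_0\}.
\]
It suffices to show, for each such $\mathcal G$, that the probability that $\mathcal G$ occurs and the conclusion fails tends to zero.

The reduced run on the data starts from $M^0=\Gamma V_d$ and $u^0=\Gamma\Xi_v/\sqrt d$. Here $\Xi_v$ and $\Xi_\xi$ are the feature and background columns of $\Xi$, and $V_d=(\Xi_\xi\Xi_\xi^\top/d)^{1/2}\to I$ in probability. We use three facts about step $t_0$.
\begin{itemize}
\item The distance from $\omega'^{\,t_0}$ to the blank iterate tends to zero in probability.
\item The variables $\sqrt d\,u^{t_0}$ are tight, since $\|u^t\|\le(3/2)^t\|u^0\|$.
\item On the event $\|V_d-I\|\le\frac12$, the pair $(\omega'^{\,t_0},\sqrt d\,u^{t_0})$ has a density bounded uniformly in $d$. This holds at step zero by the assumptions on $(\theta^0,b^0,\Gamma)$. It persists because $\cT$ is injective with Jacobian determinant bounded below, and conjugating $\cT$ by the rescaling of $u$ does not change that determinant.
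\end{itemize}
By Fubini's theorem, for all $R,\varepsilon>0$,
\[
\limsup_{d\to\infty}\PP\big(\mathcal G,\ \omega'^{\,t_0}\notin\cX_{u^{t_0}}\big)\le\sup_d\PP\big(\sqrt d\,\|u^{t_0}\|>R\big)+C_{R,t_0}\sup_{\|u\|\le\varepsilon/2}|\cX^\varepsilon\setminus\cX_u|.
\]
Let $\varepsilon\to0$ and then $R\to\infty$. By Lemma~\ref{lem:shadow}, the left side is zero. When $\omega'^{\,t_0}\in\cX_{u^{t_0}}$, we have $u^t\to0$ and $\sup_t\|u^t\|\le2(3/2)^{t_0}\|u^0\|$. This is at most $d^{-1/3}$ with probability tending to one.

For polynomial trunks the blank run converges by (R2). If the first $m$ outputs of each $g_{l,p}$ are $h_{l,p}$, then $\bar J$ contains a positive multiple of $I_m$ as a block. Hence $\pi=1$.
\end{proof}

\end{document}
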